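# OFFLINE LEARNING FROM AUDITS THAT DISTURB THE SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit reveals the hidden damage left by a tool-using agent, but it may also change what happens next. When audits are the only source of labels, every transition with a labeled source is a disturbed one. If an audit moves the next-state law by at most $\zeta$ in total variation, the existing guarantee over $H$ steps contains an error of order $H\zeta$ that does not shrink with more data. We show that this error can be removed when the logs also contain unaudited steps, and that the cost of removing it has a sharp threshold at $\zeta=1/2$. Suppose each decision is logged with probability at least $q$. Below the threshold, the minimax number of episodes for learning an $\epsilon$-optimal harness over long horizons is $\widetilde\Theta((H/\epsilon)^{2+\kappa})$, where $\kappa=\log(1/q)/\log(1/(2\zeta))$. At and above the threshold, it grows as $q^{-H}$. The upper bound needs no mixing assumption and no knowledge of the disturbance, the diagnostic kernels, or the logging policy.

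## 1 INTRODUCTION

A harness that supervises a tool-using agent must decide when to inspect the environment and how to respond. Anonymous (2027) learn such a harness from logs in which hidden damage is revealed at selected steps. Their method, RA-PEVI, treats diagnostics as read-only, so a transition recorded after an audit can stand in for the same transition without one.

Real audits can have side effects. They delay operations, take locks, and may alert the agent that it is being watched. Anonymous (2027, Theorem 6) allow for this through *approximate transition sharing*: each branch may differ from a reference kernel by $\zeta$. For costs of unit range, their bound then gains a term of order $H\zeta$. A disturbance of one percent makes it uninformative over a hundred steps.

The obvious remedy is to estimate unaudited transitions separately, but this is impossible by direct counting. To label the source state one must audit, and the transition is then an audited one. Importance weighting of whole episodes avoids labels, but its cost is exponential in $H$. We therefore ask: *How strongly may an audit disturb the system before its labels stop making offline learning tractable?*

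The answer is one half. At that distance, an audit can replace a perfectly preserved bit by a fair coin. Below it, the error of substituting an audited transition for an unaudited one can be corrected using audits at the next step. The error of that correction can be corrected in turn, and each round shrinks the remainder by a factor $2\zeta$.

Our contributions are:

- We give a performance guarantee with no error floor, under single-policy state coverage and overlap of decisions.
- We prove a lower bound with four latent states. Together, the bounds locate the threshold and give the exact exponents of both horizon and accuracy.
- We show that, with uniform coverage and logged decision probabilities, linear programming estimates the model in polynomial time for every fixed $\zeta<1/2$.

## 2 RELATED WORK

**Measurements with side effects.** Read-only diagnosis corresponds to the no-direct-effect assumption in causal inference (Liu et al., 2021). Gao et al. (2025) let measurement affect transitions, but their learner acts online. The closest result is Theorem 6 of Anonymous (2027). It requires known diagnostic kernels and known disturbance bounds, and it retains an error floor. It does not require overlap on unaudited branches. We do, and we show that the floor is unavoidable when those branches are absent.

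**Offline learning under partial observability.** Lee et al. (2023) obtain polynomial learning guarantees when latent states are revealed in hindsight, which disturbs nothing. Zhang & Jiang (2025) give offline evaluation guarantees under belief coverage and revealing conditions. We assume coverage of states, not beliefs. Hu & Wager (2023) obtain a minimax evaluation exponent of the same form as ours by balancing overlap against mixing. In our result, $2\zeta$ takes the place of their contraction coefficient, although the system need never forget its past. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds under history-dependent logging. We borrow Jajoo's use of resets that supply coverage while erasing information. Our hard instances have a history-independent logger and exact audits throughout the episode.

**Techniques.** Pessimism over a likelihood confidence set follows Uehara & Sun (2022), and the Hellinger analysis of likelihood is standard (Zhang, 2006). Our correction identity resembles the reconstruction of long dynamics from short segments by transfer tensors (Cerrillo & Cao, 2014). It also resembles signed error cancellation in quantum circuits (Temme et al., 2017).

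## 3 PROBLEM FORMULATION

### 3.1 Diagnostics That Affect the Transition

At step $h\le H$, the state consists of hidden damage $d_h\in\mathcal D$ and an observed context $x_h\in\mathcal X$. The initial state is known. The harness chooses a diagnostic $m_h\in\mathcal M$, observes $y_h\in\mathcal Y$, and chooses an intervention $i_h\in\mathcal I$:

$$y_h\sim O_{h,m_h}(\cdot\mid d_h,x_h),\qquad (d_{h+1},x_{h+1})\sim T_{h,m_h,y_h,i_h}(\cdot\mid d_h,x_h).$$

All sets are finite, and $Z=|\mathcal D||\mathcal X||\mathcal M||\mathcal Y||\mathcal I|$. The terminal outcome is part of $x_{H+1}$, and $d_{H+1}$ is a fixed known state.

The audit $m^{\rm rev}$ returns $y_h=d_h$. We write $T^{\rm rev}_{h,i}(\cdot\mid d,x)=T_{h,m^{\rm rev},d,i}(\cdot\mid d,x)$. Apart from these conventions, the true model $M^\star=(O,T)$ is unknown.

### 3.2 Deployment Objective

A policy $\pi$ may depend on the whole public history. The cost is a known nonnegative function of the public trajectory, such as a terminal loss plus charges for diagnosis and intervention. Let $J_M(\pi)$ be its expectation in model $M$, and set

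$$\mathrm{SubOpt}(\pi)=J_{M^\star}(\pi)-\min_{\pi'}J_{M^\star}(\pi').$$

Let $W(\pi)$ be the largest cost of a trajectory whose decisions all have positive probability under $\pi$.

### 3.3 Offline Data Labeled by Audits

The learner receives $N$ independent public trajectories from an unknown, possibly history-dependent policy $\mu$. Audit outputs are the only damage labels. Let $\rho_h^\pi$ be the true law of $(d_h,x_h)$ under $\pi$. With $0/0=0$, define

$$C(\pi)=\max_{h\le H,\,d,\,x}\frac{\rho_h^\pi(d,x)}{\rho_h^\mu(d,x)}.$$

We say that the log has *uniform coverage* $C$ if every positive $\rho_h^\mu(d,x)$ with $h\le H$ is at least $1/C$.

## 4 ALGORITHM: AUDIT-TO-AUDIT PESSIMISTIC LIKELIHOOD

### 4.1 Segments Between Audits

An audited step determines a *row* $r=(s,d,x,i)$. We add a dummy audited step $0$, with a single row $r_0$, whose transition produces the initial state.

The *segment* following a row runs until the next audit output or the end of the episode. A segment of length $\ell\ge1$ is a word

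$$w=(x_{s+1},m_{s+1},y_{s+1},i_{s+1},\dots,x_{s+\ell},d_{s+\ell})$$

in which none of the $\ell-1$ diagnostics is an audit. With its decisions held fixed, its probability in model $M$ is

$$f_r^M(w)=\sum_{d_{s+1},\dots,d_{s+\ell-1}}T^{\rm rev}_{s,i}(d_{s+1},x_{s+1}\mid d,x)\prod_{h=s+1}^{s+\ell-1}O_{h,m_h}(y_h\mid d_h,x_h)\,T_{h,m_h,y_h,i_h}(d_{h+1},x_{h+1}\mid d_h,x_h),$$

using the kernels of $M$. We write $f_r^\star$ for the true model. Let $L(M)$ be the sum of $\log f_r^M(w)$ over all logged segments.

### 4.2 Pessimistic Planning

Let $\mathcal G$ be the finite set of models whose probabilities are multiples of $1/(4ZHN)$. For a confidence level $\delta\in(0,1)$, set $\beta=2HZ^2\log(40ZHN/\delta)$.

**Algorithm 1.**

1. Form $\mathcal V=\{M\in\mathcal G: L(M)\ge\max_{M'\in\mathcal G}L(M')-\beta\}$.
2. Return $\widehat\pi\in\arg\min_\pi\max_{M\in\mathcal V}J_M(\pi)$.

The algorithm imposes no relation between audited and unaudited transitions. Their closeness is used only in the analysis.

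## 5 THEORETICAL ANALYSIS

**Assumption 1** (Bounded disturbance). For all $h,d,x,y,i$ and $m\ne m^{\rm rev}$,

$$\mathrm{TV}\big(T_{h,m,y,i}(\cdot\mid d,x),\,T^{\rm rev}_{h,i}(\cdot\mid d,x)\big)\le\zeta.$$

**Assumption 2** (Overlap). There are $p,q>0$ such that, for every history $\mathcal H$ and all $m,y,i$, the product $\mu(m\mid\mathcal H)\,\mu(i\mid\mathcal H,m,y)$ is at least $p$ if $m=m^{\rm rev}$, and at least $q$ otherwise.

Write $\lambda=2\zeta$ and $\bar q=\min\{q,p/\lambda\}$, with $p/0=\infty$. In particular, $\bar q=q$ whenever $p\ge2\zeta q$.

Let $\sigma(r)$ be the probability that a logged episode contains the audited row $r$. For a model $M$, define

$$D_\ell^M(r)=\sum_{w\text{ of length }\ell}\Big(\sqrt{f_r^\star(w)}-\sqrt{f_r^M(w)}\Big)^2.$$

**Lemma 1.** *Under Assumption 2, the following hold with probability at least $1-\delta$.*

1. *Some $M^\circ\in\mathcal V$ gives every trajectory, under every policy, at least $1-1/(2N)$ times its true probability.*
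2. *Every $M\in\mathcal V$ satisfies $\sum_r\sigma(r)D_\ell^M(r)\le14\beta/(Npq^{\ell-1})$ for all $\ell$.*

Thus short segments are estimated well. The main step is to show that they control policies that never audit at all.

**Theorem 1** (No error floor). *Suppose Assumptions 1–2 hold with $\zeta\le1/2$. With probability at least $1-\delta$, for every policy $\pi$ and every $k\in\{1,\dots,H\}$,*

$$J_{M^\star}(\widehat\pi)-J_{M^\star}(\pi)\le W(\pi)\left[(H-k)(2\zeta)^k+20k\sqrt{\frac{C(\pi)H\beta}{Np^2\bar q^{\,k}}}\right].\tag{1}$$

*Under uniform coverage $C$, the bound holds with $(C,q)$ in place of $(C(\pi),\bar q)$. For $k=H$, it holds with $q$ in place of $\bar q$ for every $\zeta\in[0,1]$.*

The depth $k$ is not an input, so the algorithm attains the best choice automatically. Taking $\zeta=0$ and $k=1$ gives an $\widetilde O(N^{-1/2})$ rate with unknown diagnostic kernels and no calibration sample. Under Assumption 2, this settles policy learning in the joint-estimation setting left open by Anonymous (2027, Appendix G).

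**Theorem 2** (Lower bound). *Let $0<\zeta\le1/2$, $3(p+q)\le1$, $1\le k\le H-3$, and $B=\lfloor(H-2)/(k+1)\rfloor$. For every $N$, there is a family of instances with these properties:*

- *$|\mathcal D|=|\mathcal X|=|\mathcal Y|=4$, $|\mathcal M|=2$, and $|\mathcal I|=3$.*
- *Assumptions 1–2 hold, with uniform coverage $12$.*
- *All trajectory costs are at most $3H$, and an optimal policy has $W\le1$.*
- *The logger, the diagnostic kernels, and all audited transitions are known.*

*Every learner has, on some member of the family,*

$$\mathbb E\,\mathrm{SubOpt}\ge\frac1{30}\min\left\{1,\;B(2\zeta)^k,\;B\sqrt{\frac{\zeta}{(k+1)Nq^k}}\right\}.\tag{2}$$

To compare the bounds, fix the alphabets of Theorem 2 and constants $\zeta\in(0,1]$, $C\ge12$, and $p,q$ with $3(p+q)\le1$ and $p\ge2\zeta q$. Consider all instances that satisfy Assumptions 1–2, have costs at most $3H$, and have an optimal policy with $C(\pi)\le C$ and $W(\pi)\le1$. Let $N^\star(H,\epsilon)$ be the least sample size at which some learner has expected suboptimality at most $\epsilon$ on this class.

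**Corollary 1** (Sharp threshold and exact exponent). *Let $H\ge4$ and $\epsilon<\zeta/30$. If $\zeta<1/2$, then, up to constants and powers of $\log(H/\epsilon)$,*

$$N^\star(H,\epsilon)=\widetilde\Theta\left(\Big(\frac H\epsilon\Big)^2\min\Big\{\Big(\frac H\epsilon\Big)^{\kappa},\;q^{-H}\Big\}\right),\qquad\kappa=\frac{\log(1/q)}{\log(1/(2\zeta))}.$$

*If $\zeta\ge1/2$, then $N^\star(H,\epsilon)$ equals $q^{-H}\epsilon^{-2}$ up to factors polynomial in $H$ and $\log(1/\epsilon)$. On the subclass with uniform coverage $C$, the condition $p\ge2\zeta q$ can be dropped.*

For example, take $p=q=1/8$ and a long horizon. The sample complexity is about $(H/\epsilon)^3$ at $\zeta=1/16$ and $(H/\epsilon)^5$ at $\zeta=1/4$. At $\zeta=1/2$ it grows as $8^H$, the exponential rate of importance weighting without labels.

**Unaudited runs are necessary.** Suppose the logger draws its decisions independently of the observations and never skips the audit $k$ times in a row. The proof of Theorem 2 then gives error at least $\frac1{30}\min\{1,B(2\zeta)^k\}$ at every sample size. For $k=1$, a log that labels every step forces error of order $\min\{1,H\zeta\}$.

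**Other reference kernels.** Anonymous (2027) measure disturbance from an arbitrary reference kernel. Radius $\zeta'$ in that sense implies Assumption 1 with $\zeta=2\zeta'$. Conversely, our hard instances have two diagnostic branches, whose midpoint is a reference with $\zeta'=\zeta/2$. In that parametrization, the threshold is exactly $1/4$.

Algorithm 1 is not computationally efficient. Efficient estimation is nevertheless possible throughout the tractable range, with a larger exponent.

**Proposition 1** (Polynomial-time estimation). *Fix the alphabets, $p,q,C$, and $0<\zeta<1/2$. Suppose Assumptions 1–2 and uniform coverage $C$ hold, and the log records its decision probabilities. Using $\mathrm{poly}(H/\epsilon,\log(1/\delta))$ episodes and time, one can compute a model whose trajectory law is, with probability at least $1-\delta$, within $\epsilon$ of the truth in total variation under every policy.*

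## 6 CONCLUSION

Audits need not be read-only for their labels to remove the exponential dependence on the horizon. Every fixed disturbance below one half permits consistent learning at a polynomial rate, and one half does not. We have not optimized the dependence on the alphabets, $C$, or $p$. The exact exponent under single-policy coverage with $p<2\zeta q$ remains open, as does attaining the optimal exponent efficiently. The results are theoretical, and we report no experiments.

## A PROOF PRELIMINARIES

Signed measures are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm. A substochastic kernel does not increase this norm. An empty product of kernels is the identity. A policy keeps the same history-to-decision rule in every model.

We write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use three standard facts: $\mathrm{TV}\le\mathrm{Hel}$, a common Markov kernel does not increase $\mathrm{Hel}$, and $\mathrm{Hel}^2$ is subadditive over independent coordinates.

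## B CONFIDENCE FROM AUDIT-TO-AUDIT SEGMENTS

*Proof of Lemma 1.* A model has at most $2HZ^2$ entries, each with at most $5ZHN$ grid values. Hence

$$2|\mathcal G|e^{-\beta}\le\delta/4.\tag{3}$$

**Rounding.** Let $G=4ZHN$. For each unknown probability vector $(a_j)$ of $M^\star$, the integers $\lceil(G-Z)a_j\rceil$ sum to at most $G$. Add the deficit to one coordinate and divide by $G$.

This gives a model $M^\circ\in\mathcal G$ whose entries are at least $1-1/(4HN)$ times the true ones. A trajectory uses at most $2H$ such entries, so $M^\circ$ has the domination property in part 1. In particular, $L(M^\circ)\ge L(M^\star)-\log2$.

**Likelihood bounds.** Order the segments by episode and then by time. Given all data up to the start of a segment with row $r$, its law in model $M$ is $\mu(w)f_r^M(w)$. Here $\mu(w)$ is the product of the logger's decision probabilities along $w$, including the closing audit if there is one. It may depend on the preceding history, but it does not depend on $M$. For a word of length $\ell$, it is at least $pq^{\ell-1}$.

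The squared Hellinger distance between the true segment law and its law under $M$ is therefore at least

$$D^M(r):=\sum_\ell pq^{\ell-1}D_\ell^M(r).$$

In particular, $D^M(r)\le2$ whenever $\sigma(r)>0$. Conditionally on the past,

$$\mathbb E\,\frac{f_r^M(w)}{f_r^\star(w)}\le1,\qquad\mathbb E\sqrt{\frac{f_r^M(w)}{f_r^\star(w)}}\le1-\frac{D^M(r)}2\le e^{-D^M(r)/2}.$$

Let $n(r)$ count the logged occurrences of $r$. Multiplying over the at most $N(H+1)$ segments gives

$$\mathbb E\,e^{L(M)-L(M^\star)}\le1,\qquad\mathbb E\exp\Big\{\tfrac12\big(L(M)-L(M^\star)\big)+\tfrac12\sum_rn(r)D^M(r)\Big\}\le1.$$

By Markov's inequality and (3), with probability at least $1-\delta/2$, both exponents are at most $\beta-\log2$ for all $M\in\mathcal G$.

The first bound implies $M^\circ\in\mathcal V$, which proves part 1. Every $M\in\mathcal V$ satisfies $L(M)\ge L(M^\circ)-\beta\ge L(M^\star)-\beta-\log2$. The second bound then gives $\sum_rn(r)D^M(r)\le3\beta$.

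**Counts.** Each $n(r)$ is binomial with mean $N\sigma(r)$, and $n(r_0)=N$. There are at most $HZ$ other rows. Put $\Lambda=\log(4HZ/\delta)$, so that $HZ\Lambda\le\beta/2$.

By Chernoff's inequality, with probability at least $1-\delta/4$, every row with $N\sigma(r)\ge8\Lambda$ has $n(r)\ge N\sigma(r)/2$. Using $D^M(r)\le2$ on the remaining rows, we obtain for every $M\in\mathcal V$

$$N\sum_r\sigma(r)D^M(r)\le6\beta+16HZ\Lambda\le14\beta.$$

Keeping a single value of $\ell$ proves part 2. □

## C PROOF OF THE PERFORMANCE GUARANTEE

### C.1 Correcting the Disturbance

Fix a policy $\pi$. The pair consisting of $d_h$ and the public history through $x_h$ is a Markov chain. Let $\alpha_h$ be its true law at step $h$. Split its transition kernel as $S_h+U_h$, where $S_h$ is the part on which $\pi$ audits and $U_h$ is the rest.

Define $A_h$ from $U_h$ by replacing $T_{h,m,y,i}$ with $T^{\rm rev}_{h,i}$. The triple $(m,y,i)$ is drawn and recorded as before, so the policy is not told of the replacement. Put $E_h=U_h-A_h$. Assumption 1 gives

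$$\|vE_h\|\le\lambda\|v\|\qquad\text{for every signed measure }v.$$

At the dummy step, $U_0=A_0=E_0=0$.

**Lemma 2** (Correction identity). *Fix $h,k\in\{1,\dots,H\}$ and let $t=\max\{0,h-k\}$. Define $v_t=\alpha_t$ and $v_{s+1}=v_sE_s$. Then*

$$\alpha_h=v_h+\sum_{s=t}^{h-1}(\alpha_sS_s+v_sA_s)\,U_{s+1}\cdots U_{h-1}.\tag{4}$$

*Moreover, $\|v_s\|\le\lambda^{s-t}$. If $h\le k$, then $v_h=0$ and every $v_sA_s$ is zero.*

*Proof.* The definitions give

$$\alpha_{s+1}-v_{s+1}=(\alpha_s-v_s)U_s+\alpha_sS_s+v_sA_s.$$

Iterating from $\alpha_t-v_t=0$ proves (4). The norm bound follows from the bound on $E_s$. If $h\le k$, then $t=0$, and the last claim follows from $A_0=E_0=0$. □

Every summand in (4) is an audited transition followed by fewer than $k$ unaudited steps. This is the form of a logged segment.

### C.2 Coverage of the Corrections

The signed measures $v_s$ can charge states that $\pi$ never visits. We show that the log still covers them.

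For a row $r=(s,d,x,i)$, let $\nu_1(r)$ be the probability that $\pi$ produces this audited row. Let $\nu_2(r)$ be the mass, starting from $|v_s|$, of being at $(d,x)$, choosing a diagnostic other than the audit, and then choosing $i$. Define $\chi(\nu)=\sum_r\nu(r)^2/\sigma(r)$, summing over the rows at step $s$.

**Lemma 3** (Coverage). *Both $\nu_1$ and $\nu_2$ vanish where $\sigma$ vanishes, and $\chi(\nu_1)\le C(\pi)/p$. If $\lambda\le1$, then $\chi(\nu_2)\le C(\pi)/(p\bar q^{\,s-t})$. If uniform coverage $C$ also holds, both quantities are at most $C/p$.*

*Proof.* At step $0$ we have $\chi(\nu_1)=1$. For $s\ge1$, Assumption 2 gives $\sigma(r)\ge p\rho_s^\mu(d,x)$. Hence $\nu_1(r)\le\rho_s^\pi(d,x)\le C(\pi)\sigma(r)/p$. Since $\nu_1$ has mass at most one, $\chi(\nu_1)\le C(\pi)/p$.

If $t=0$, then $\nu_2=0$. Otherwise, let $g_s$ be the $(d,x)$-marginal of $|v_s|$, put $b=\min\{p,q\}$, and define the nonnegative matrix

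$$Q_s(\cdot\mid d,x)=\sum_{m\ne m^{\rm rev},\,y,\,i}O_{s,m}(y\mid d,x)\,T_{s,m,y,i}(\cdot\mid d,x)+\sum_iT^{\rm rev}_{s,i}(\cdot\mid d,x).$$

Assumption 2 holds after every history, so $\rho^\mu_{s+1}\ge b\,\rho^\mu_sQ_s$ entrywise.

Next, $|E_s|\le U_s+A_s$. The kernel $U_s$ uses each term of the first sum with weight at most one, and $A_s$ does the same for the second sum. Thus $g_{s+1}\le g_sQ_s$. Starting from $g_t=\rho_t^\pi$, induction gives

$$g_s\le C(\pi)\,b^{-(s-t)}\rho_s^\mu.\tag{5}$$

We have $\nu_2(r)\le g_s(d,x)$, and $\nu_2$ has mass at most $\lambda^{s-t}$. Therefore

$$\chi(\nu_2)\le\frac{C(\pi)}p\Big(\frac\lambda b\Big)^{s-t}.$$

For $\lambda\le1$, we have $\lambda/b\le1/\bar q$, which proves the stated bound. Overlap makes $C(\pi)$ finite, so the support claims also follow.

Under uniform coverage, $\rho_s^\pi$ and $g_s$ are at most one and vanish where $\rho_s^\mu$ vanishes. Both are then at most $C\rho_s^\mu$, which gives the last claim. □

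### C.3 Proof of Theorem 1

Work on the event of Lemma 1, and fix $\pi$, $k$, and $M\in\mathcal V$. Let $S_h',U_h',\alpha_h'$ be the counterparts of $S_h,U_h,\alpha_h$ in $M$. Define $A_h'$ using the *true* diagnostic kernel and the audited transition of $M$. Put

$$\Delta_{s,\ell}=\sum_{r\text{ at step }s}\sigma(r)D_\ell^M(r),\qquad R=\sqrt{\frac{14\,C(\pi)H\beta}{Np^2\bar q^{\,k}}}.$$

**Step 1: reduce to short segments.** Telescoping gives

$$\|\alpha_{H+1}-\alpha'_{H+1}\|\le\sum_{h=1}^H\Big(\|\alpha_h(S_h-S_h')\|+\|\alpha_h(U_h-U_h')\|\Big).\tag{6}$$

Fix $h$ and take $t,v_s$ from Lemma 2. For $u\in\{h,h+1\}$, define

$$\phi_{s,u}=(\alpha_sS_s+v_sA_s)U_{s+1}\cdots U_{u-1},\qquad\phi'_{s,u}=(\alpha_sS_s'+v_sA_s')U'_{s+1}\cdots U'_{u-1}.$$

Then

$$\phi_{s,h}(U_h-U_h')=(\phi_{s,h+1}-\phi'_{s,h+1})-(\phi_{s,h}-\phi'_{s,h})U_h'.$$

Combining this with (4) yields

$$\|\alpha_h(U_h-U_h')\|\le2\lambda^k\mathbf 1\{h>k\}+\sum_{s=t}^{h-1}\sum_{u\in\{h,h+1\}}\|\phi_{s,u}-\phi'_{s,u}\|.\tag{7}$$

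**Step 2: bound one segment.** Fix the history and state at step $s$, together with $(m_s,y_s,i_s)$. These determine a row $r$, and they carry the same coefficient in $\phi_{s,u}$ and $\phi'_{s,u}$.

A continuation $w$ of length $\ell=u-s$ has weight $\pi(w)f_r^\star(w)$ in the first measure and $\pi(w)f_r^M(w)$ in the second. Here $\pi(w)\le1$ is the product of the policy's decision probabilities along $w$. Each set of weights has total mass at most one. By Cauchy–Schwarz,

$$\sum_w\pi(w)\,|f_r^\star(w)-f_r^M(w)|\le2\sqrt{D_\ell^M(r)}.$$

The absolute values of the coefficients attached to $r$ sum to at most $\nu_1(r)+\nu_2(r)$. A second application of Cauchy–Schwarz, followed by Lemma 3, gives

$$\|\phi_{s,u}-\phi'_{s,u}\|\le2\Big(\sqrt{\chi(\nu_1)}+\sqrt{\chi(\nu_2)}\Big)\sqrt{\Delta_{s,\ell}}\le4\sqrt{\frac{C(\pi)\Delta_{s,\ell}}{p\,\bar q^{\,s-t}}}.\tag{8}$$

The same argument with $\nu_1$ alone gives $\|\alpha_h(S_h-S_h')\|\le2\sqrt{C(\pi)\Delta_{h,1}/p}$.

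**Step 3: sum over time.** Fix the lag $a=h-s\in\{1,\dots,k\}$ and the length $\ell\in\{a,a+1\}$. Then $s-t\le k-a$, and different values of $h$ give different values of $s$. By Cauchy–Schwarz and Lemma 1, the sum of (8) over $h$ is at most

$$4\sqrt{\frac{C(\pi)H}{p\,\bar q^{\,k-a}}\cdot\frac{14\beta}{Npq^{\ell-1}}}\le4R.$$

There are $2k$ choices of $(a,\ell)$. The terms of (6) involving $S_h$ sum to at most $2R$. Hence

$$\mathrm{TV}(\alpha_{H+1},\alpha'_{H+1})\le(H-k)\lambda^k+5kR.\tag{9}$$

Under uniform coverage, Lemma 3 removes the factor $\bar q^{\,s-t}$ from (8). If $k=H$, then $\nu_2=0$ throughout, so this factor and the condition $\lambda\le1$ are both unnecessary. These observations give the two variants in the theorem.

**Step 4: apply pessimism.** Costs are nonnegative, and $(1-1/(2N))^{-1}\le1+1/N$. Part 1 of Lemma 1 and the definition of $\widehat\pi$ give

$$J_{M^\star}(\widehat\pi)\le\Big(1+\frac1N\Big)J_{M^\circ}(\widehat\pi)\le\Big(1+\frac1N\Big)\max_{M\in\mathcal V}J_M(\pi).$$

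Under $\pi$, the cost lies in $[0,W(\pi)]$ in every model. By (9),

$$J_{M^\star}(\widehat\pi)-J_{M^\star}(\pi)\le W(\pi)\big[(H-k)\lambda^k+5kR+1/N\big].$$

The square root in (1) is at least $1/N$, and $5\sqrt{14}+1<20$. This proves (1). □

## D STATISTICAL LOWER BOUNDS AND MINIMAX RATES

### D.1 Proof of Theorem 2

**Construction.** Set

$$\gamma=\frac{2\zeta k}{k+1},\qquad\omega=\frac{\zeta}{k+1}.$$

Then $\gamma/2+\omega=\zeta$, $\gamma+\omega\le1$, $\omega\le\min\{1/4,\gamma/2\}$, and $\gamma^k\ge\lambda^k/e$. Fix $\tau\in(0,\gamma^k]$, to be chosen below.

The latent states are $\{0,+,-,\mathsf{bad}\}$, with $d_1=0$. The diagnostics are the audit and an uninformative skip. The interventions are $\{+,-,\mathsf{reset}\}$. A *reset* draws the next state uniformly from the four states, under either diagnostic.

The context is constant through step $H$. That step publishes $x_{H+1}=d_H$, and the terminal loss is $\mathbf 1\{d_H=\mathsf{bad}\}$.

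The $B(k+1)$ steps immediately before step $H$ form $B$ blocks. All earlier steps, of which there is at least one, reset under every decision. Each block consists of a *launch* step, $k-1$ *carry* steps, and a *strike* step. At a launch, only $\mathsf{reset}$ causes a reset. At a carry or strike, every intervention other than $+$ does.

Instances are indexed by $\theta\in\{+,-\}^B$. In the absence of a reset, $\mathsf{bad}$ stays $\mathsf{bad}$. The other transitions in block $j$ are listed below, with all unlisted probability going to state $0$.

| Step | Current state | After a skip | After an audit |
|---|---|---|---|
| Launch with $i=\pm$ | $0,+,-$ | $i$ w.p. $1$ | $i$ w.p. $1-\omega$; $\mathsf{bad}$ w.p. $\omega$ |
| Carry | $d=\pm$ | $d$ w.p. $\gamma$ | each sign w.p. $\gamma/2$; $\mathsf{bad}$ w.p. $\omega$ |
| Strike | $d=\pm$ | $\mathsf{bad}$ w.p. $\tau\gamma^{1-k}\mathbf 1\{d\ne\theta_j\}$ | $\mathsf{bad}$ w.p. $\gamma/2$ |
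| Carry or strike | $0$ | $0$ w.p. $1$ | $\mathsf{bad}$ w.p. $\omega$ |

The four total-variation distances are $\omega$, $\gamma/2+\omega$, at most $\gamma/2$, and $\omega$. Thus Assumption 1 holds. No audited transition depends on $\theta$.

Every audit costs one, as does every resetting intervention inside a block. All other decisions are free.

The logger draws a diagnostic–intervention pair independently at each step. Each audited pair has probability $p$, and each of $(\text{skip},\pm)$ has probability $q$. The pair $(\text{skip},\mathsf{reset})$ has probability $1-3p-2q\ge q$. Thus Assumption 2 holds. Before step $H$, a reset has probability at least $1-2p-2q\ge1/3$, which gives uniform coverage $12$.

**Policy costs.** A deterministic policy sees nothing informative before its first charged decision. It therefore falls into one of two cases.

- It makes a charged decision with probability one, and its cost is at least one.
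- It never does. It is then described by its launch signs $a\in\{+,-\}^B$.

In the second case, the state is $\mathsf{bad}$ before the first block with probability $1/4$. Each wrong sign damages an undamaged system with probability $\tau$. If $n$ is the Hamming distance between $a$ and $\theta$, the cost is $1-\frac34(1-\tau)^n$.

The optimal cost is therefore $1/4$, attained by a policy with $W\le1$. By concavity in $n$,

$$\mathrm{SubOpt}=\frac34\big(1-(1-\tau)^n\big)\ge\frac{3n}{4B}\big(1-(1-\tau)^B\big)\ge\frac{3n}{8B}\min\{1,B\tau\}.\tag{10}$$

A policy in the first case has suboptimality at least $3/4$. It satisfies the final bound in (10) with any vector $a$ assigned to it. Randomized policies are mixtures of deterministic ones, so every learner defines a randomized estimator $a$ of $\theta$ for which this bound holds in expectation.

**Information in one episode.** Compare two instances that differ only in $\theta_j$, and condition on the logger's whole decision sequence. The revealed states, including $d_1$ and $d_H$, form a Markov chain. The two instances can differ only in the kernel of this chain that spans the strike of block $j$, and only if the decision at that strike is $(\text{skip},+)$.

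Condition on the last state revealed before the strike, and let $v$ be the law of the state entering it. The difference between the two laws after the strike is proportional to $v(+)-v(-)$. A reset or an audited carry makes this imbalance zero, whatever the starting state. An unaudited carry multiplies it by $\gamma$.

Hence the two laws agree unless the launch is not a reset and the next $k$ decisions are all $(\text{skip},+)$. This event has probability at most $q^k$.

On this event, let $u$ be the conditional probability that the state after the launch is not $\mathsf{bad}$. Consider the latest audit or reset up to and including the launch. It exists because step $1$ resets, and its transition occurs after the last revealed state. It sends every state to $\mathsf{bad}$ with probability at least $\omega$, and the following steps preserve $\mathsf{bad}$. Thus $1-u\ge\omega$.

After the strike, the state is $0$ or $\mathsf{bad}$. The probability of $0$ is $u$ in one instance and $u(1-\tau)$ in the other. The squared Hellinger distance is

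$$u\big(1-\sqrt{1-\tau}\big)^2+\big(\sqrt{1-u+u\tau}-\sqrt{1-u}\big)^2\le\tau^2+\frac{\tau^2}{4\omega}\le\frac{\tau^2}{2\omega}.$$

The earlier observations have a common law, and the later ones arise through a common kernel. After averaging over decisions and using independence across episodes, the two datasets have squared Hellinger distance at most $Nq^k\tau^2/(2\omega)$.

**Reduction to testing.** We finish with Assouad's argument. Choose

$$\tau=\min\Big\{\gamma^k,\sqrt{\omega/(2Nq^k)}\Big\}.$$

Neighboring instances then have dataset laws within total variation $1/2$. For uniform $\theta$, each coordinate is estimated incorrectly with probability at least $1/4$, so $\mathbb En\ge B/4$. By (10), the average suboptimality is at least $\frac3{32}\min\{1,B\tau\}$. Since $\gamma^k\ge\lambda^k/e$ and $3/(32e)>1/30$, this proves (2). □

If the logger's decisions are independent of the observations and never include $k$ consecutive skips, the informative event is impossible. We can then take $\tau=\gamma^k$ for every $N$. This proves the claim about unaudited runs in Section 5.

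### D.2 Proof of Corollary 1

**Upper bounds.** Take $\delta=\epsilon/(9H)$, so the failure event contributes at most $\epsilon/3$ to the expected suboptimality. For $\zeta<1/2$, use

$$k=\min\left\{H,\left\lceil\frac{\log(3H/\epsilon)}{\log(1/\lambda)}\right\rceil\right\}.$$

The first term of (1) is then at most $\epsilon/3$. Since $\beta=O(H\log(HN/\delta))$, the second is at most $\epsilon/3$ for some $N=\widetilde O(k^2H^2q^{-k}/\epsilon^2)$. Finally, $k=O(\log(H/\epsilon))$ and

$$q^{-k}\le\min\{q^{-H},\,q^{-1}(3H/\epsilon)^\kappa\}.$$

For $\zeta\ge1/2$, use $k=H$.

**Lower bound below the threshold.** For $1\le k\le H-3$, we have $B\ge H/(4(k+1))$. Choose the largest such $k$ with

$$\frac{H\lambda^k}{4(k+1)}>30\epsilon.$$

The value $k=1$ qualifies because $\epsilon<\zeta/30$, and the chosen value is $O(\log(H/\epsilon))$. The first two terms of the minimum in (2) exceed $30\epsilon$. Accuracy $\epsilon$ therefore requires

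$$N\ge\frac{\zeta B^2}{900(k+1)\epsilon^2q^k}.\tag{11}$$

If $k=H-3$, then $q^{-k}=q^3q^{-H}$. Otherwise, maximality gives $\lambda^{k+1}\le120(k+2)\epsilon/H$, and hence

$$q^{-k}=\lambda^{-k\kappa}\ge\left(\frac{\lambda H}{120(k+2)\epsilon}\right)^{\kappa}.$$

In both cases, (11) gives the claimed bound.

**Lower bound at and above the threshold.** The class contains the instances of Theorem 2 with disturbance $1/2$ and $k=H-3$. Here $B=1$, and (2) requires $N\ge q^{3-H}/(1800(H-2)\epsilon^2)$.

All hard instances have uniform coverage. The last assertion of the corollary therefore follows from the uniform-coverage form of Theorem 1. □

## E ESTIMATION BY LINEAR PROGRAMMING

*Proof of Proposition 1.* Set

$$k=\left\lceil\frac{\log(2H/\epsilon)}{\log(1/\lambda)}\right\rceil,\qquad\xi=\frac{\epsilon}{10HkZ^{k+2}}.$$

The quantities $Z^k$, $q^{-k}$, and $1/\xi$ are polynomial in $H/\epsilon$. Lemmas 2 and 3 remain valid if $k>H$, with $t=0$.

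**Segment estimates.** For each observed row $r$ and each word $w$ of length at most $k+1$, let $\widehat f_r(w)$ be the average of $\mathbf 1\{\text{segment}=w\}/\mu(w)$ over the segments following $r$. Given which episodes contain $r$, the summands are independent, have mean $f_r^\star(w)$, and lie in $[0,1/(pq^k)]$.

There are at most $Z^\ell$ words of length $\ell$, and every positive $\sigma(r)$ is at least $p/C$. By the Chernoff and Hoeffding inequalities, polynomially many episodes ensure, with probability at least $1-\delta$, that every such row is observed and every estimate has error at most $\xi$. We work on this event.

**The program at step $h$.** Its nonnegative variables are the audited transition probabilities and, for $m\ne m^{\rm rev}$, the products

$$F_h(y,d',x'\mid d,x,m,i)=O_{h,m}(y\mid d,x)\,T_{h,m,y,i}(d',x'\mid d,x).$$

Require both to be normalized and to respect the fixed terminal state. Require also that $\sum_{d',x'}F_h$ not depend on $i$. These constraints are linear, and every solution factors into valid kernels $O$ and $T$.

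For each observed row $r$ at step $h$, require the audited transition to be entrywise within $\xi$ of $\widehat f_r$ on words of length one.

For each observed row $r$ at a step in $[h-k,h-1]$, let $o$ range over the audit-free public records from that row through $x_h$. Require

$$\Big|\sum_d\widehat f_r(o,d)\,F_h(y,d',x'\mid d,x_h,m,i)-\widehat f_r(o,m,y,i,x',d')\Big|\le(|\mathcal D|+1)\xi$$

for all $m\ne m^{\rm rev}$ and all $y,i,x',d'$. The program has polynomial size, and the true kernels are feasible. Output any solution at each step.

**Accuracy.** By the triangle inequality, every solution satisfies

$$\Big|\sum_df_r^\star(o,d)\,(F_h-F_h^\star)(y,d',x'\mid d,x_h,m,i)\Big|\le2(|\mathcal D|+1)\xi\le4Z\xi.$$

Fix any policy, and use primes for the output model. In each summand of (4), the coefficients have total absolute mass at most two. By Lemma 3, they charge only observed rows. Summing over at most $Z^{k+1}$ continuations per row gives

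$$\|\alpha_h(U_h-U_h')\|\le2\lambda^k+8kZ^{k+2}\xi,\qquad\|\alpha_h(S_h-S_h')\|\le Z\xi.$$

By (6), the total-variation error is at most $H(\lambda^k+5kZ^{k+2}\xi)\le\epsilon$. □
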